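\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lie}{\mathrm{L}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\U}{\mathcal{U}_r^\delta}
\newcommand{\dd}{\mathrm{d}}

\title{\LARGE \bf On the optimal multi-rate order for\\ feedback passivation under sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that feedback passivation can be preserved under sampling, with the same storage function, even when the passifying output vanishes away from the equilibrium. The results concern smooth single-input systems, compact energy wells and small sampling periods $\delta$. We assume a Jurdjevic--Quinn condition on brackets of order at most $\nu$, nondegenerate at the equilibrium, and update the control $r$ times per period. The continuous-time energy is matched exactly with $r=\nu+1$ if $\nu\le2$, with a constant $r$ if $\nu=3$, and with $r$ of order $\delta^{-(\nu-3)/2}$ if $\nu\ge4$. These orders are optimal in the worst case. For $r=1$, zero-state detectability and a stabilizable linearization suffice once the storage is corrected by a term of order $\delta^2$, and no smaller order works in general. The gravity pendulum serves as an example.
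\end{abstract}

\begin{keywords}
Sampled-data control, Passivity-based control, Stability of nonlinear systems.
\end{keywords}

\section{Introduction}

Passivity-based control proceeds in two steps. A first feedback makes the plant passive with respect to a target storage function $S_d$, and a second one injects damping through the passifying output \cite{BIW,OSMM}. Interconnection and Damping Assignment is a prominent instance \cite{OSME}. Since $S_d$ encodes the control objective, a digital implementation should preserve it.

Under a zero-order hold, passivity is recovered by averaging the output \cite{MN,MNT}. Feedback passivation is harder, because the feedback itself must be held. Mattioni, Moreschini, Monaco and Normand-Cyrot \cite{MMMN} addressed it by combining the averaged output with Input-Lyapunov matching, a technique developed in \cite{TMN} for single-rate and multi-rate backstepping. For a plant $\dot x=f(x)+g(x)u$, their main theorem preserves $S_d$ provided that $\Lie_gS_d$ vanishes only at the equilibrium. This hypothesis is severe. In dimension two or more, it forces $g$ to vanish at the equilibrium (Remark~\ref{rem:top}). In particular, it does not hold for the pendulum treated in \cite{MMMN}.

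Other approaches leave open what happens at the zeros of $\Lie_gS_d$. The redesigns in \cite{NG,GWN} match a Lyapunov function or the state up to a finite order in the sampling period. The designs in \cite{KT,MB} are specific to mechanical systems. In \cite{TT}, Lie bracket conditions give a decrease of a Lyapunov function over time intervals that depend on the state. By \cite{BT}, a point reached by a regular control is also reached by piecewise constant controls on all fine enough partitions, but this is a qualitative statement for a fixed horizon and initial state.

Here we replace the hypothesis of \cite{MMMN} by a bracket condition of Jurdjevic--Quinn type \cite{JQ} of arbitrary order $\nu$, nondegenerate at the equilibrium. The state is measured with period $\delta$ and the control is updated $r$ times per period. On a compact energy well and for small $\delta$, we obtain exact matching, passivity with storage $S_d$ and asymptotic stabilization as soon as
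\begin{equation}\label{rate}
r\ \ge\ \max\{\nu+1,\ C_0\,\delta^{(3-\nu)/2}\},
\end{equation}
where $C_0$ depends on the system and the well. The case $\nu=0$, $r=1$ corresponds to \cite{MMMN}. Neither term in \eqref{rate} can be improved, except for the value of $C_0$, even with unbounded inputs. Hence a fixed multi-rate order always suffices for $\nu\le3$, and may fail for every $\nu\ge4$. To our knowledge, neither the bound nor this threshold was known. We also treat $r=1$ under zero-state detectability and linear stabilizability. A storage $S_d+O(\delta^2)$ can then always be assigned, and the sign of one function decides, apart from degenerate cases, whether the correction is needed.

Section~\ref{sec:recalls} fixes the setting and states the problem. Section~\ref{sec:main} contains the main result and the proof of its optimality. Section~\ref{sec:single} deals with single-rate control, Section~\ref{sec:ex} with the pendulum, and Section~\ref{sec:conc} concludes.

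\smallskip
\emph{Notations.} All data are smooth and the equilibrium is the origin. $\Lie_f$ is the Lie derivative, $\Lie_{\ad_fg}=\Lie_f\Lie_g-\Lie_g\Lie_f$, and $D$ denotes the differential. $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_\infty$ the supremum norm, and $e_i$ the $i$-th basis vector. The letters $c,C$ denote positive constants that may change from line to line. They do not depend on the state in the well under consideration, on time, on $\delta$ or on $r$. We write $O(a)$ for a quantity bounded in norm by $C|a|$.

\section{Recalls and Problem Statement}\label{sec:recalls}

\subsection{The continuous-time design}
Consider the plant
\begin{equation}\label{plant}
\dot x=f(x)+g(x)u,\qquad x\in\R^n,\ u\in\R,
\end{equation}
whose solutions under constant inputs exist for all times.

\begin{assumption}\label{A1}
There are functions $\gamma:\R^n\to\R$ and $S_d:\R^n\to\R_{\ge0}$ such that $f_d:=f+g\gamma$ satisfies $f_d(0)=0$, $S_d(0)=0$ and
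$\rho:=-\Lie_{f_d}S_d\ge0$.
\end{assumption}

Thus $u=\gamma(x)+v$ makes \eqref{plant} passive from $v$ to $h_d:=\Lie_gS_d$. We denote by $\phi_t$ the flow of $f_d$, and set $A_d=Df_d(0)$ and $P=\nabla^2S_d(0)$.

\begin{definition}
An \emph{energy well} is a compact set of the form $K=\{x\in\Omega:S_d(x)\le c_K\}$, with $c_K>0$ and $\Omega$ an open neighborhood of $0$, on which $S_d(x)\ge c\|x\|^2$.
\end{definition}

A well is forward invariant under $\phi_t$, and its existence implies $P\succ0$. If $S_d$ is proper and positive definite with $P\succ0$, every compact set lies in a well. The design is \emph{zero-state detectable} (ZSD) on $K$ if every trajectory of $f_d$ in $K$ along which $h_d\equiv0$ tends to $0$.

\subsection{Sampled-data passivity and problem statement}
Let $\Phi^t(x,u)$ be the state of \eqref{plant} reached from $x$ at time $t$ under the input $u$. For an integer $r\ge1$, the \emph{multi-rate order}, split $[0,\delta[$ into $r$ cells of length $\tau=\delta/r$. Let $\U$ be the space of inputs that are constant on each cell. A digital feedback is a map $\gamma^\delta:K\to\U$, evaluated at $x_k=x(k\delta)$. With an external input $v\in\R$ held over the whole period, the closed loop is
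\[
x_{k+1}=x^+(x_k,v_k),\quad x^+(x,v):=\Phi^\delta(x,\gamma^\delta(x)+v).
\]
It is \emph{passive on $K$} with storage $S$ and output $Y$ if
\[
S(x^+(x,v))-S(x)\le v\,Y(x,v),\qquad x\in K,\ v\in\R .
\]
Whatever the output, this requires
\begin{equation}\label{noninc}
S(x^+(x,0))\le S(x),\qquad x\in K.
\end{equation}
Conversely, \eqref{noninc} gives passivity for the averaged output of \cite{MN,MMMN},
\begin{equation}\label{out}
h_d^\delta(x,v)=\int_0^1\frac{\partial (S\circ x^+)}{\partial v}(x,sv)\,\dd s,
\end{equation}
because $v\,h_d^\delta(x,v)=S(x^+(x,v))-S(x^+(x,0))$.

In \cite[Theorem~3.1]{MMMN}, \eqref{noninc} is obtained for $S=S_d$ and $r=1$ from the matching equality
\begin{equation}\label{match}
S_d(\Phi^\delta(x,\gamma^\delta(x)))=S_d(\phi_\delta(x)),
\end{equation}
under the hypothesis
\begin{equation}\label{H}
h_d(x)\ne0\quad\text{for all }x\ne0.
\end{equation}
Under ZSD, the origin is then stabilized by solving the damping equality
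\begin{equation}\label{damp}
\delta v+\kappa\,h_d^\delta(x,v)=0,\qquad\kappa>0.
\end{equation}

\begin{remark}\label{rem:top}
If $n\ge2$, then \eqref{H} implies $g(0)=0$. Indeed, $h_d$ has constant sign on the connected set $\R^n\setminus\{0\}$. If $g(0)\ne0$, then $S_d$ is strictly monotone along the integral curve of $g$ through $0$, which is impossible at a minimum.
\end{remark}

The problem is to recover these conclusions without \eqref{H}, with $r$ as small as possible.

\section{Digital passivation and stabilization}\label{sec:main}

Let $\omega$ be one of the two weights $\omega(x)\equiv1$ and $\omega(x)=\|x\|$, the second being allowed only if $g(0)=0$. Set
\[
m(x)=\|x\|\,\omega(x),\qquad \psi_j=\Lie_{\ad_{f_d}^jg}S_d .
\]
Then $\psi_0=h_d$, $\ad_{f_d}^jg=O(\omega)$ and $\psi_j=O(m)$.

\begin{assumption}\label{A2}
For some integer $\nu\ge0$, called the \emph{index}, $\sum_{j=0}^\nu|\psi_j(x)|\ge c\,m(x)$ on the energy well $K$.
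\end{assumption}

\begin{remark}\label{rem:A2}
For $\nu=0$, this is \eqref{H} on $K$, with $h_d$ vanishing at $0$ to the lowest possible order. In general, $\nabla\psi_j(0)=P(-A_d)^jg(0)$. So if $(A_d,g(0))$ is controllable, Assumption~\ref{A2} holds on all small wells with $\omega\equiv1$ and $\nu=n-1$. By compactness, it then holds with some index on every well in which $0$ is the only common zero of the $\psi_j$. For analytic lossless designs ($\rho\equiv0$), one has $\psi_j=\Lie_{f_d}^jh_d$, and the latter condition follows from ZSD.
\end{remark}

We first solve the matching equality. The proof uses Goh's transformation \cite{Goh} to measure an input perturbation by the size of its primitive.

\begin{proposition}\label{prop}
Under Assumptions~\ref{A1} and~\ref{A2}, there are $T^\star,C_0>0$ with the following property. For all $\delta\in\,]0,T^\star[$ and all $r$ satisfying \eqref{rate}, equality \eqref{match} has a solution $\gamma^\delta:K\to\U$ that is continuous, smooth away from $0$, and such that
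\begin{equation}\label{close}
|\gamma^\delta(x)(t)-\gamma(\phi_t(x))|\le C\tau\|x\|,\qquad t\in[0,\delta[.
\end{equation}
\end{proposition}

\smallskip
\begin{proof}
Set $\gamma^\delta(0)=\gamma(0)$. Fix $x\in K\setminus\{0\}$, write $\omega=\omega(x)$ and $m=m(x)$, and let $\delta\le1$ be small. Let $\bar x(t)=\phi_t(x)$ and $\bar u(t)=\gamma(\bar x(t))$. Then $\bar x(t)=x+O(\delta\|x\|)$ and $\dot{\bar u}=O(\|x\|)$. For Lipschitz $w:[0,\delta]\to\R$ with $w(0)=0$, define
\begin{align*}
E(w)&=S_d(\Phi^\delta(x,\bar u+\dot w))-S_d(\bar x(\delta)),\\
|w|_\delta&=|w(\delta)|+\sqrt\delta\,\|w\|_\infty .
\end{align*}
We seek a zero of $E$ with $\bar u+\dot w\in\U$.

\emph{Step 1: the second derivative of $E$.}
Let $\Gamma_s$ be the flow of $g$. Fix $s_0>0$ such that $\Gamma_s$ is defined on a compact neighborhood of $K$ for $|s|\le s_0$. If $\|w\|_\infty<s_0$, the trajectory driven by $\bar u+\dot w$ equals $\Gamma_{w(t)}(z(t))$, where $z(0)=x$ and
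\begin{align*}
\dot z&=X(t,z,w(t)),\\
X(t,z,s)&=[D\Gamma_s(z)]^{-1}(f+g\bar u(t))(\Gamma_s(z)).
\end{align*}
Hence $E(w)=Q(z(\delta),w(\delta))-S_d(\bar x(\delta))$ with $Q(z,s)=S_d(\Gamma_s(z))$, and $E$ is smooth for the supremum norm.

The derivatives of $X$ and $Q$ in $(z,s)$ up to order two are uniformly bounded. Moreover, $X_s$, $X_{ss}$ and $Q_{ss}$ are $O(\omega)$ along $z(\cdot)$. This is trivial if $\omega\equiv1$. Otherwise $f(0)=g(0)=0$, so $X$ and $Q$ vanish at $z=0$ and $z(t)=O(\|x\|)$.

The variations of $z$ in directions $w_1,w_2$ start from zero and satisfy
\begin{align*}
\dot z_i&=X_zz_i+X_sw_i,\qquad i=1,2,\\
\dot z_{12}&=X_zz_{12}+X_{zz}[z_1,z_2]\\
&\quad+X_{zs}(z_1w_2+z_2w_1)+X_{ss}w_1w_2 .
\end{align*}
By Gronwall's inequality, $z_i=O(\omega\delta\|w_i\|_\infty)$ and $z_{12}=O(\omega\delta\|w_1\|_\infty\|w_2\|_\infty)$. The chain rule then gives, for $\|w\|_\infty<s_0$,
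\begin{equation}\label{D2}
|D^2E(w)[w_1,w_2]|\le C\omega\,|w_1|_\delta|w_2|_\delta .
\end{equation}

\emph{Step 2: the first derivative at $0$.}
Let $\pi$ solve the adjoint equation
\[
\dot\pi=-(Df(\bar x)+\bar uDg(\bar x))^\top\pi,\quad \pi(\delta)=\nabla S_d(\bar x(\delta)).
\]
Then $DE(0)w=\int_0^\delta\sigma\dot w\,\dd t$ with $\sigma=\pi^\top g(\bar x)$. Differentiation gives $\sigma^{(j)}=\pi^\top g_j(\bar x)$, where
\[
g_0=g,\qquad g_{j+1}=\ad_{f_d}g_j+(\Lie_{g_j}\gamma)g .
\]
Since $\pi=O(\|x\|)$ and $g_j=O(\omega)$, we have $\sigma^{(\nu+1)}=O(m)$. By induction, $g_j-\ad_{f_d}^jg$ is a combination of the fields $\ad_{f_d}^ig$, $i<j$, with smooth coefficients. So Assumption~\ref{A2} also holds with $\Lie_{g_j}S_d$ in place of $\psi_j$. Put
\[
a_j:=\sigma^{(j)}(\delta)=\Lie_{g_j}S_d(\bar x(\delta))=\Lie_{g_j}S_d(x)+O(\delta m).
\]
For small $\delta$ we get $\sum_{j\le\nu}|a_j|\ge cm$, and therefore
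\begin{equation}\label{N}
N:=\Big(a_0^2+\sum_{j=1}^\nu\delta^{2j-1}a_j^2\Big)^{1/2}\ge c\min\{1,\delta^{\nu-\frac12}\}\,m .
\end{equation}
Let $\sigma_\nu$ be the Taylor polynomial of $\sigma$ of degree $\nu$ at $t=\delta$. Integration by parts gives $|\int_0^\delta\sigma_\nu\dot w\,\dd t|\le CN|w|_\delta$. The difference $\sigma-\sigma_\nu$ vanishes at $\delta$ and has derivative $O(\delta^\nu m)$. It thus contributes at most $C\delta^{\nu+1/2}m|w|_\delta$ to $DE(0)w$. By \eqref{N},
\begin{equation}\label{D1}
DE(0)w=\int_0^\delta\sigma_\nu\dot w\,\dd t+O(\sqrt\delta N|w|_\delta)=O(N|w|_\delta).
\end{equation}

\emph{Step 3: an admissible direction.}
Let $\ell_j(s)=(s-1)^j/j!$ for $0\le j\le\nu$. Let $\Pi_r$ be the operator that averages over each of the $r$ equal cells of $[0,1]$. A polynomial annihilated by $\Pi_r$ has at least $r\ge\nu+1$ zeros. Hence the Gram matrix $G_r$ of the functions $\Pi_r\ell_j$ in $L^2(0,1)$ is invertible. As $r\to\infty$, it tends to the Gram matrix of the $\ell_j$, so $G_r^{-1}$ is bounded in $r$. The step functions $\beta_i=\sum_j(G_r^{-1})_{ij}\Pi_r\ell_j$ are thus uniformly bounded, and $\int_0^1\beta_i\ell_j\,\dd s$ equals $1$ if $i=j$ and $0$ otherwise.

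Define $\eta$ by $\eta(0)=0$ and
\begin{equation}\label{eta}
\dot\eta(t)=\frac1{\delta N}\Big(a_0\beta_0(t/\delta)+\sum_{j=1}^\nu\delta^{j-1}a_j\beta_j(t/\delta)\Big).
\end{equation}
Then $\dot\eta\in\U$, $\dot\eta=O(\delta^{-3/2})$ and $\eta(\delta)=a_0/N$, so $|\eta|_\delta\le C$. Since $\sigma_\nu(t)=\sum_ja_j\delta^j\ell_j(t/\delta)$, we have $\int_0^\delta\sigma_\nu\dot\eta\,\dd t=N$. By \eqref{D1},
\begin{equation}\label{gain}
DE(0)\eta=N(1+O(\sqrt\delta)).
\end{equation}

\emph{Step 4: matching.}
Let $u^0\in\U$ consist of the cell averages of $\bar u$, and let $w_0(t)=\int_0^t(u^0-\bar u)$. Then $\dot w_0=O(\tau\|x\|)$, and $w_0$ vanishes at the ends of each cell. Hence
\[
w_0=O(\tau^2\|x\|),\qquad |w_0|_\delta\le C\varepsilon,\quad \varepsilon:=\sqrt\delta\,\tau^2\|x\| .
\]
Take $C_0\ge1$. By \eqref{N} and \eqref{rate},
\begin{equation}\label{small}
\frac{\omega\varepsilon}{N}\le C\Big(\delta^{5/2}+\frac{\delta^{3-\nu}}{r^2}\Big)\le C(\delta^{5/2}+C_0^{-2}).
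\end{equation}
Let $\chi(s)=E(w_0+s\eta)$. From \eqref{D2}, \eqref{D1} and \eqref{small}, $|\chi(0)|\le C_1N\varepsilon$, with $C_1$ independent of $C_0$. For $|s|\le3C_1\varepsilon$ we have $\|w_0+s\eta\|_\infty=O(\tau^2)$, which is less than $s_0$ for small $\delta$. Then \eqref{D2} and \eqref{gain} give
\[
|\chi'(s)-N|\le C\sqrt\delta N+C\omega\varepsilon .
\]
By \eqref{small}, this is at most $N/2$ if $C_0$ is large and $T^\star$ is small. So $\chi$ has exactly one zero $s(x)$ in this interval, and $|s(x)|\le2C_1\varepsilon$. By the implicit function theorem, $s(x)$ is smooth in $x\ne0$. The feedback
\begin{equation}\label{feedback}
\gamma^\delta(x)=u^0+s(x)\dot\eta
\end{equation}
solves \eqref{match}. Finally, $s(x)\dot\eta=O(\tau^2\|x\|/\delta)=O(\tau\|x\|)$. This proves \eqref{close}, and hence continuity at $0$.
\end{proof}

\subsection{The main result}

\begin{theorem}\label{th:main}
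Let \eqref{plant} satisfy Assumptions~\ref{A1} and~\ref{A2} on the energy well $K$, and let $\kappa>0$. There are $T^\star,C_0>0$ such that the following holds for all $\delta\in\,]0,T^\star[$ and all $r$ satisfying \eqref{rate}.

(i) The feedback $u=\gamma^\delta(x)+v$ given by \eqref{feedback} makes the closed loop passive on $K$, with storage $S_d$ and output \eqref{out}. More precisely,
\[
S_d(x^+(x,v))-S_d(x)=v\,h_d^\delta(x,v)-\int_0^\delta\rho(\phi_t(x))\,\dd t .
\]

(ii) Equality \eqref{damp} has a unique solution $v_{\rm di}^\delta(x)$ with $|v|\le1+\kappa\max_K|h_d|$, and $v_{\rm di}^\delta=-\kappa h_d+O(\delta m)$. Under this damping, $K$ is invariant at the sampling instants, and the origin is asymptotically stable and attracts $K$. If $\omega\equiv1$, then $\|x(t)\|\le Ce^{-ct}\|x(0)\|$ for all $x(0)\in K$.

In particular, one may take $r=\nu+1$ if $\nu\le2$, a constant $r$ if $\nu=3$, and $r=O(\delta^{-(\nu-3)/2})$ if $\nu\ge4$.
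\end{theorem}

\smallskip
Detectability need not be assumed here. Part (ii) rests on two lemmas, which we state in a form that also serves Section~\ref{sec:single}. The first builds an auxiliary function that makes the Lyapunov decrease strict, in the spirit of \cite{FP,MM}.

\begin{lemma}\label{lem:V}
Let Assumption~\ref{A1} hold and let $K$ be an energy well. Suppose that either

(a) Assumption~\ref{A2} holds, or

(b) $\omega\equiv1$, the design is ZSD on $K$, and $(A_d,g(0))$ is stabilizable.

\noindent Then there is a smooth, compactly supported $V=O(m^2)$ with
\begin{equation}\label{V}
\Lie_{f_d}V\le\omega^2\rho+h_d^2-c\,m^2\quad\text{on }K.
\end{equation}
\end{lemma}

\smallskip
\begin{proof}
The function $d=\omega^2\rho+h_d^2$ is smooth, nonnegative and $O(m^2)$. We claim that $\int_0^Td(\phi_t(x))\dd t\ge c\,m(x)^2$ on $K$ for some $T>0$. If not, there are $x_i\in K\setminus\{0\}$ with
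\[
m(x_i)^{-2}\int_0^id(\phi_t(x_i))\,\dd t\to0 .
\]
Along a subsequence, one of two cases occurs.

If $x_i\to\xi\ne0$, then $\rho=h_d=0$ on the forward orbit of $\xi$.

If $x_i\to0$ and $x_i/\|x_i\|\to\xi$, rescale the state by $\|x_i\|$. In the limit, $\rho=h_d=0$ on the forward orbit of $\xi$ for the leading parts of $f_d$, $S_d$ and $g$. These are $A_dx$, $\frac12x^\top Px$, and either $g(0)$ (if $\omega\equiv1$) or $Dg(0)x$ (otherwise). They satisfy Assumption~\ref{A1}. In case (a) they also satisfy Assumption~\ref{A2} on $\R^n$, since their functions $\psi_j$ are the leading parts of the original ones.

In case (a), use the identity
\[
\psi_{j+1}=\Lie_{f_d}\psi_j+\Lie_{\ad_{f_d}^jg}\,\rho
\]
and the fact that $\nabla\rho=0$ wherever $\rho=0$. By induction, all $\psi_j$ vanish on the orbit of $\xi$. This contradicts Assumption~\ref{A2} in both alternatives.

In case (b), the first alternative gives an orbit on which $S_d$ is a positive constant and $h_d=0$, contradicting ZSD. In the second, $\xi(t)=e^{A_dt}\xi$ is bounded and lies in the kernel of $PA_d+A_d^\top P$, and $g(0)^\top P\xi(t)=0$. Hence $\pi=P\xi(t)\ne0$ solves $\dot\pi=-(A_d+g(0)F)^\top\pi$ for every row vector $F$. Choosing $A_d+g(0)F$ Hurwitz contradicts boundedness.

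The claim is proved. Near $K$, set
\[
V(x)=-\int_0^T(1-t/T)\,d(\phi_t(x))\,\dd t,
\]
and extend $V$ by a cut-off. Integration by parts gives $\Lie_{f_d}V=d-\frac1T\int_0^Td\circ\phi_t\,\dd t$, which implies \eqref{V}.
\end{proof}

\smallskip
\begin{lemma}\label{lem:damp}
In the setting of Lemma~\ref{lem:V}, let $S=S_d+\delta^2W$, where $W=O(\|x\|^2)$ is a fixed smooth function with compact support. Suppose that the feedbacks $\gamma^\delta$ satisfy \eqref{noninc} and $\|\gamma^\delta(x)-\gamma(x)\|_\infty=O(\delta\|x\|)$. Then, for each $\kappa>0$ and all small $\delta$, statement (ii) of Theorem~\ref{th:main} holds for the storage $S$, with invariance and convergence on
\[
K^\delta=\{x\in K:S(x)\le c_K-\delta^2\|W\|_\infty\}.
\]
\end{lemma}

\smallskip
\begin{proof}
Let $x\in K$ and $|v|\le M_0:=1+\kappa\max_K|h_d|$. Over one period, the state moves by $O(\delta(\|x\|+|v|))$. The variational equations give $\partial_vx^+=\delta g(x)+O(\delta^2\omega)$ and $\partial_v^2x^+=O(\delta^2)$. Hence
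\[
\delta^{-1}h_d^\delta=h_d(x)+O(\delta\omega(\|x\|+|v|)),\quad \delta^{-1}\partial_vh_d^\delta=O(\delta).
\]
So $v\mapsto-\kappa\delta^{-1}h_d^\delta(x,v)$ is a contraction of $[-M_0,M_0]$. Its fixed point is $v=-\kappa h_d(x)+O(\delta m)$.

Let $\Delta$ denote the increment over one period for this $v$, and let $d_0=S(x^+(x,0))-S(x)\le0$. Then
\begin{equation}\label{DS}
\Delta S=d_0-\delta v^2/\kappa=d_0-\delta\kappa h_d^2+O(\delta^2m^2).
\end{equation}
In particular, $\Delta S\le0$. Since $x^+\in\Omega$ for small $\delta$, the set $K^\delta$ is invariant. Next, $d_0=-\delta\rho+O(\delta^2\|x\|^2)$. For any fixed $M\ge\max_K\omega^2$, it follows that
\begin{equation}\label{d0}
Md_0\le\omega^2d_0=-\delta\omega^2\rho+O(\delta^2m^2).
\end{equation}
We also have $\Delta x=\delta(f_d-\kappa gh_d)+O(\delta^2\|x\|)$, $\nabla V=O(\omega m)$ and $\nabla^2V=O(\omega^2)$. By \eqref{V} and Young's inequality,
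\begin{equation}\label{DV}
\Delta V\le\delta\big(\omega^2\rho+Ch_d^2-\tfrac c2m^2\big)+O(\delta^2m^2).
\end{equation}
Fix $M$ large and set $\Lambda=MS+V$. For small $\delta$, we have $c\|x\|^2\le\Lambda\le C\|x\|^2$ on $K$, and \eqref{DS}--\eqref{DV} give $\Delta\Lambda\le-c\,\delta m^2$. This proves asymptotic stability, and the exponential bound when $\omega\equiv1$. Between sampling instants, $\|x(t)\|\le C\|x_k\|$.
\end{proof}

\smallskip
\emph{Proof of Theorem~\ref{th:main}.} Part (i) follows from \eqref{match} and the identity stated after \eqref{out}. By \eqref{close}, $\|\gamma^\delta(x)-\gamma(x)\|_\infty=O(\delta\|x\|)$. So part (ii) follows from Lemmas~\ref{lem:V}(a) and~\ref{lem:damp} with $W=0$. If $\nu\le2$, the second term in \eqref{rate} is below $1$ for small $\delta$. \hfill$\blacksquare$

\begin{remark}
Theorem~\ref{th:main} is confined to compact wells and requires nondegeneracy at the origin. The statement in \cite{MMMN} mentions neither restriction, and we make no claim without them.
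\end{remark}

\subsection{Optimality of the multi-rate order}

Below the bound \eqref{rate}, it is not only matching that can fail. Inequality \eqref{noninc} can fail for every input, and then no feedback and no output yield passivity with storage $S_d$. The second example below relies on a quadratic drift, a mechanism known from small-time local controllability \cite{BM}.

\begin{theorem}\label{th:sharp}
(i) For every $\nu\ge1$, there is a linear system satisfying Assumptions~\ref{A1} and~\ref{A2} with index $\nu$ and having the following property. For all $\delta>0$ and $r\le\nu$, there are states $x$ arbitrarily close to $0$ such that
\begin{equation}\label{fail}
S_d(\Phi^\delta(x,u))>S_d(x)\quad\text{for all }u\in\U .
\end{equation}

(ii) For every $\nu\ge3$ and $R>0$, there are a system satisfying Assumptions~\ref{A1} and~\ref{A2} with index $\nu$ and a state $x\in K$ such that \eqref{fail} holds for all small $\delta$ and all $r\le R\,\delta^{(3-\nu)/2}$.
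\end{theorem}

\smallskip
\begin{proof}
Let $J_n$ be the $n\times n$ matrix with entries $1$ on the subdiagonal, $-1$ on the superdiagonal, and $0$ elsewhere. It is skew-symmetric and $(J_n,e_1)$ is controllable. In both parts, $n=\nu+1$ and $S_d=\frac12\|x\|^2$.

(i) Take $\dot x=Ax+e_1u$ with $A=J_n+e_1e_1^\top$, and $\gamma=-x_1$. Then $f_d=J_nx$, and both assumptions hold on every ball centered at $0$. As $r<n$, some unit vector $\zeta$ is orthogonal to $\Phi^\delta(0,u)$ for all $u\in\U$. Let $\pi(t)=e^{A^\top t}\zeta$. Then $\frac{\dd}{\dd t}\|\pi\|^2=2\pi_1^2$, and $\pi_1\not\equiv0$ by controllability. So $\|\pi(\delta)\|>1$. For $x=a\pi(\delta)$ with $a>0$, and for every $u\in\U$,
\[
\|\Phi^\delta(x,u)\|\ge\zeta^\top e^{A\delta}x=a\|\pi(\delta)\|^2>\|x\| .
\]

(ii) Write $x=(y,z)\in\R\times\R^\nu$ and $J=J_\nu$. For $L>0$, take
\begin{align*}
\dot y&=L\sin z_{\nu-1}+u,\qquad \dot z=Jz+ye_1+y^2e_\nu,\\
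\gamma&=-L\sin z_{\nu-1}-z_1-yz_\nu .
\end{align*}
Then $\rho\equiv0$, the field $f_d$ does not depend on $L$, and $A_d=J_n$. By Remark~\ref{rem:A2}, Assumption~\ref{A2} holds with index $\nu$ on a ball $K$ whose radius $a\in\,]0,1[$ does not depend on $L$.

Start from $x=(0,ae_\nu)$, and suppose that some $u\in\U$ does not increase $S_d$ over one period. Then $\|z(\delta)\|\le a$. Put $\alpha(t)=e_\nu^\top e^{-Jt}e_1=O(t^{\nu-1})$. For small $\delta$, we have $e_\nu^\top e^{-Jt}e_\nu\ge\frac12$ on $[0,\delta]$. Since $e^{-J\delta}$ is orthogonal, variation of constants gives
\begin{align*}
0&\ge e_\nu^\top e^{-J\delta}z(\delta)-a\\
&\ge\int_0^\delta(\alpha y+\tfrac12y^2)\,\dd t\ge\int_0^\delta(\tfrac14y^2-\alpha^2)\,\dd t .
\end{align*}
Hence, with $C_2$ depending only on $\nu$,
\begin{equation}\label{upper}
\int_0^\delta y^2\,\dd t\le C_2\,\delta^{2\nu-1}.
\end{equation}
It follows that $z(t)=ae_\nu+O(\delta)$, whatever the size of $u$. Inside each cell $u$ is constant, so for small $\delta$,
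\[
\ddot y=L\cos(z_{\nu-1})(z_{\nu-2}-z_\nu)\le-La/2 .
\]
Identify a cell with $[0,\tau]$ and let $\vartheta(t)=t^2(\tau-t)^2$. Then $\int\vartheta=\tau^5/30$, $\int\ddot\vartheta^2=4\tau^5/5$ and $\int y\ddot\vartheta=\int\ddot y\vartheta$. The Cauchy--Schwarz inequality gives $\int y^2\ge L^2a^2\tau^5/2880$ on each cell. Summing over the cells and using \eqref{upper}, we obtain
\[
r^4\ge\frac{L^2a^2}{2880\,C_2}\,\delta^{6-2\nu}.
\]
It remains to choose $L$ with $L^2a^2>2880\,C_2R^4$.
\end{proof}

\begin{remark}
Assumption~\ref{A1} alone does not suffice, even if the storage may be changed. Consider
\[
\dot y=\sin z_1+u,\qquad \dot z=(J_2+y^2I)z,
\]
with $S_d=\frac12(y^2+\|z\|^2)$ and $\gamma=-\sin z_1-y\|z\|^2$, so that $\rho\equiv0$. Take $z(0)\ne0$ and any input held on cells of fixed length. The norm $\|z\|$ is nondecreasing. If it had a finite limit $R$, then $\int_0^\infty y^2\dd t<\infty$. For every test function $\vartheta$ on a cell, $\int y\ddot\vartheta=-\int\dot\vartheta\sin z_1$. Passing to the limit along a subsequence of cells, some function $\sin(R\cos(t+\theta))$ would be constant on an interval, which is false. So $\|z\|\to\infty$, and no proper storage function can be nonincreasing.
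\end{remark}

\subsection{Some computational aspects}

Whatever $r$ is, \eqref{feedback} involves a single scalar unknown. Since $|\chi'-N|\le N/2$, the iteration $s\leftarrow s-\chi(s)/N$ started from $s=0$ stays in $[-3C_1\varepsilon,3C_1\varepsilon]$ and at least halves the error at each step. Each step requires one integration of the plant over one period.

For $\nu=1$ and $r=2$, the values of the step functions on the two cells are $\beta_0=(-1,3)$ and $\beta_1=(-4,4)$. Moreover,
\begin{align*}
\chi(0)&=-\int_0^\delta\dot\sigma w_0\,\dd t+O(\omega\varepsilon^2)\\
&=-\tfrac{\delta^3}{48}a_1\Lie_{f_d}\gamma(x)+O(\delta^4m\|x\|),
\end{align*}
and $\chi'=N(1+O(\sqrt\delta))$. Up to $O(\delta^{3/2}\|x\|)$, the two held values are therefore
\begin{equation}\label{double}
u^0+\frac{\delta^2a_1\Lie_{f_d}\gamma(x)}{48\,(a_0^2+\delta a_1^2)}\,\big(-a_0-4a_1,\ 3a_0+4a_1\big).
\end{equation}
The second-order term of the series in \cite{MMMN} is divided by $h_d$. In \eqref{double} the denominator is $a_0^2+\delta a_1^2$, which vanishes only at the origin.

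\section{The case of single-rate control}\label{sec:single}

For $r=1$, Theorem~\ref{th:sharp}(i) shows that $S_d$ cannot always be kept. We now locate the obstruction and determine the size of the correction that removes it. Assumption~\ref{A2} is not used here, and $\omega\equiv1$. Define
\begin{align*}
d&=\rho+h_d^2,\qquad Z=\{x\in K:d(x)=0\},\\
\Theta(x)&=\big(\Lie_{f+gu}^3S_d\big)(x)\big|_{u=\gamma(x)},
\end{align*}
where $u$ is kept constant while differentiating. For $\xi\in Z$ and $u=\gamma(\xi)$, the function
\begin{equation}\label{crit}
\Lie_{f+gu}S_d=-\rho+(\gamma(\xi)-\gamma)h_d
\end{equation}
vanishes at $\xi$ together with its gradient. Evaluating its Hessian on $f_d(\xi)$ gives
\begin{equation}\label{Theta}
\Theta=\Lie_{f_d}^3S_d-2(\Lie_{f_d}\gamma)(\Lie_{f_d}h_d)\quad\text{on }Z.
\end{equation}
The feedback below is evaluated at the predicted mid-period state, an idea used for mechanical systems in \cite{KT}.

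\begin{theorem}\label{th:single}
Let Assumption~\ref{A1} hold on the energy well $K$. Suppose that the design is ZSD on $K$ and that $(A_d,g(0))$ is stabilizable.

(i) There are $\lambda>0$ and a smooth, compactly supported $W=O(\|x\|^2)$ with the following property. For small $\delta$, the equation
\begin{equation}\label{mid}
u=\gamma(\xi)-\lambda\delta^2h_d(\xi),\qquad \xi=\Phi^{\delta/2}(x,u),
\end{equation}
defines a smooth single-rate feedback $u=\gamma^\delta(x)$ that makes the closed loop passive on $K$, with storage $S_d+\delta^2W$ and output \eqref{out}. For each $\kappa>0$ and small $\delta$, the damping \eqref{damp} gives exponential stability on $K^\delta$, uniformly in $\delta$.

(ii) One can take $W=0$ if $\Theta<0$ on $Z\setminus\{0\}$ and $\nabla^2\Theta(0)$ is negative definite on $\ker\nabla^2d(0)$.

(iii) Suppose that $\Theta(\xi)>0$ at a point $\xi\in Z$ interior to $K$, and let $M>0$. For small $\delta$, every $C^1$ storage $S$ that satisfies \eqref{noninc} under a single-rate feedback with $|\gamma^\delta-\gamma|\le M\delta$ obeys
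\[
\max_K\|\nabla S-\nabla S_d\|\ge c\,\delta^2 .
\]
If $\Lie_gh_d(\xi)>0$, the same holds for all single-rate feedbacks with $|\gamma^\delta|\le M$.
\end{theorem}

\smallskip
\begin{proof}
If $F=O(\|x\|^2)$ is smooth, then by induction each $\Lie_{f+gu}^jF$ vanishes with its gradient in $(x,u)$ at $(0,\gamma(0))$. In particular, $\Theta=O(\|x\|^2)$. We first find $\lambda$ and $W$ with
\begin{equation}\label{cert}
\tfrac1{24}\Theta+\Lie_{f_d}W-\lambda d\le-c\|x\|^2\quad\text{on }K.
\end{equation}
For (i), take $V$ from Lemma~\ref{lem:V}(b), $W=\lambda V$, and $\lambda$ large.

For (ii), suppose that \eqref{cert} fails for $W=0$ and all $\lambda,c$. Then there are $x_i\in K\setminus\{0\}$ with $\Theta(x_i)>i\,d(x_i)-\|x_i\|^2/i$. Hence $d(x_i)/\|x_i\|^2\to0$ and $\liminf\Theta(x_i)/\|x_i\|^2\ge0$. A nonzero limit point of $(x_i)$ would lie in $Z$ and have $\Theta\ge0$. So $x_i\to0$. Any limit point $\zeta$ of $x_i/\|x_i\|$ then lies in $\ker\nabla^2d(0)$ and has $\zeta^\top\nabla^2\Theta(0)\zeta\ge0$, a contradiction.

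By the implicit function theorem at $\delta=0$, \eqref{mid} has a solution that is smooth in $(x,\delta)$ and equals $\gamma(0)$ at $x=0$. So $u-\gamma(x)$ and $\xi-x$ are $O(\delta\|x\|)$. Let $S=S_d+\delta^2W$ and $\varphi(t)=S(\Phi^t(\xi,u))$. For $|t|\le\delta/2$, we have $\varphi^{(5)}(t)=O(\|x\|^2)$. Moreover,
\begin{align*}
\varphi'(0)&=(-\rho-\lambda\delta^2h_d^2+\delta^2\Lie_{f_d}W)(\xi)+O(\delta^4\|x\|^2),\\
\varphi'''(0)&=\Theta(\xi)+O(\delta^2\|x\|^2).
\end{align*}
The even derivatives cancel in $\varphi(\delta/2)-\varphi(-\delta/2)$. Hence, for $\lambda\delta^2\le1$,
\begin{align*}
&S(x^+(x,0))-S(x)\\
&\quad=\delta\varphi'(0)+\tfrac{\delta^3}{24}\varphi'''(0)+O(\delta^5\|x\|^2)\\
&\quad\le\delta^3\big(\tfrac1{24}\Theta+\Lie_{f_d}W-\lambda d\big)(\xi)+O(\delta^5\|x\|^2).
\end{align*}
Replacing $\xi$ by $x$ costs $O(\delta^4\|x\|^2)$. So \eqref{cert} implies \eqref{noninc} for small $\delta$, and Lemma~\ref{lem:damp} completes the proof of (i) and (ii).

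For (iii), let $X=f+g\gamma(\xi)$ and $x_\delta=\Phi^{-\delta/2}(\xi,\gamma(\xi))$. Consider the smooth function
\[
\mathcal E(\delta,v)=S_d(\Phi^\delta(x_\delta,\gamma(\xi)+v))-S_d(x_\delta).
\]
In its expansion in $\delta$, the coefficient of $\delta$ is $\Lie_{X+vg}S_d(\xi)=0$. By \eqref{crit}, the coefficient of $\delta^2$ is
\[
\tfrac12\big(\Lie_{X+vg}^2-\Lie_X\Lie_{X+vg}\big)S_d(\xi)=\tfrac12v^2\Lie_gh_d(\xi).
\]
By symmetry, $\mathcal E(\delta,0)=\delta^3\Theta(\xi)/24+O(\delta^5)$. So, for bounded $v$,
\[
\mathcal E\ge\tfrac12\delta^2v^2\Lie_gh_d(\xi)+\delta^3\big(\tfrac1{24}\Theta(\xi)-C|v|-C\delta\big).
\]
If $v=O(\delta)$, this is at least $\delta^3\Theta(\xi)/24-C\delta^4$. If $\Lie_gh_d(\xi)>0$, completing the square gives the same bound for all bounded $v$. In either case, \eqref{noninc} forces $S_d-S$ to increase by at least $c\delta^3$ between two points at distance $O(\delta)$ near $\xi$. The mean value theorem concludes the proof.
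\end{proof}

\section{The gravity pendulum as an example}\label{sec:ex}

Consider a pendulum with friction coefficient $b\in\R$,
\[
\dot q=p,\qquad \dot p=-\sin q-bp+u,
\]
to be stabilized at $(q_\star,0)$. Let $\tilde q=q-q_\star$, choose $b_d\ge0$, and set
\begin{align*}
\gamma&=\sin q-\sin\tilde q+(b-b_d)p,\\
S_d&=\tfrac12p^2+1-\cos\tilde q .
\end{align*}
The example of \cite{MMMN} is $b_d=b>0$. Here $\rho=b_dp^2$ and $h_d=p$, so \eqref{H} fails on the whole line $p=0$. The sets $K=\{|\tilde q|<\pi,\ S_d\le c_K\}$ with $0<c_K<2$ are energy wells.

\emph{Double rate.} Since $\psi_0=p$ and $\psi_1=b_dp-\sin\tilde q$, Assumption~\ref{A2} holds on each of these wells with $\nu=1$ and $\omega\equiv1$. For all $b$ and $b_d\ge0$, and for small $\delta$, Theorem~\ref{th:main} gives exact matching, passivity with storage $S_d$ and exponential stabilization with two updates per period. The feedback is approximated by \eqref{double}, with $a_0=p$ and $a_1=bp-\sin\tilde q$ evaluated at $\phi_\delta(x)$.

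\emph{Single rate.} The design is ZSD on $K$ and the linearization is controllable. We have $Z=K\cap\{p=0\}$, $\ker\nabla^2d(0)=\{p=0\}$ and $\Lie_gh_d=1$. By \eqref{Theta}, on $Z$,
\[
\Theta=-2b_d\sin^2\tilde q-2(b-b_d)\sin^2\tilde q=-2b\sin^2\tilde q .
\]
Thus the physical friction decides, and the assigned damping plays no role. If $b>0$, Theorem~\ref{th:single}(ii) shows that \eqref{mid} preserves $S_d$. If $b<0$, no single-rate feedback bounded uniformly in $\delta$ preserves $S_d$ for small $\delta$. In that case, by parts (i) and (iii), the least possible correction of the storage has order exactly $\delta^2$ in the $C^1$ norm.

\section{Conclusions and Perspectives}\label{sec:conc}

For single-input systems on compact energy wells and small sampling periods, a nondegenerate bracket condition of index $\nu$ suffices to preserve feedback passivation with the same storage. The worst-case number of control updates per period is $\nu+1$ for $\nu\le2$, a system-dependent constant for $\nu=3$, and of order $\delta^{-(\nu-3)/2}$ for $\nu\ge4$. With one update per period, under zero-state detectability and linear stabilizability, a correction of order $\delta^2$ is sufficient and sometimes necessary. Three questions remain open: the optimal order for several noncommuting input fields, the gain obtainable from nonuniform cells, and a complete single-rate criterion when $\Theta\le0$ on $Z$ but the strict conditions of Theorem~\ref{th:single}(ii) fail.

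\begin{thebibliography}{99}
\bibitem{BIW} C. I. Byrnes, A. Isidori, and J. C. Willems, ``Passivity, feedback equivalence, and the global stabilization of minimum phase nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 36, no. 11, pp. 1228--1240, 1991.
\bibitem{OSMM} R. Ortega, A. J. van der Schaft, I. Mareels, and B. Maschke, ``Putting energy back in control,'' \emph{IEEE Control Syst. Mag.}, vol. 21, no. 2, pp. 18--33, 2001.
\bibitem{OSME} R. Ortega, A. van der Schaft, B. Maschke, and G. Escobar, ``Interconnection and damping assignment passivity-based control of port-controlled Hamiltonian systems,'' \emph{Automatica}, vol. 38, no. 4, pp. 585--596, 2002.
\bibitem{MN} S. Monaco and D. Normand-Cyrot, ``Nonlinear average passivity and stabilizing controllers in discrete time,'' \emph{Syst. Control Lett.}, vol. 60, no. 6, pp. 431--439, 2011.
\bibitem{MNT} S. Monaco, D. Normand-Cyrot, and F. Tiefensee, ``Sampled-data stabilization; a PBC approach,'' \emph{IEEE Trans. Autom. Control}, vol. 56, no. 4, pp. 907--912, 2011.
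\bibitem{MMMN} M. Mattioni, A. Moreschini, S. Monaco, and D. Normand-Cyrot, ``On feedback passivation under sampling,'' in \emph{Proc. American Control Conference}, 2021, pp. 3578--3583; arXiv:2103.10078.
\bibitem{TMN} V. Tanasa, S. Monaco, and D. Normand-Cyrot, ``Backstepping control under multi-rate sampling,'' \emph{IEEE Trans. Autom. Control}, vol. 61, no. 5, pp. 1208--1222, 2016.
\bibitem{NG} D. Ne\v{s}i\'c and L. Gr\"une, ``Lyapunov-based continuous-time nonlinear controller redesign for sampled-data implementation,'' \emph{Automatica}, vol. 41, 2005.
\bibitem{GWN} L. Gr\"une, K. Worthmann, and D. Ne\v{s}i\'c, ``Continuous-time controller redesign for digital implementation: a trajectory based approach,'' \emph{Automatica}, vol. 44, 2008.
\bibitem{KT} P. Kotyczka and T. Thoma, ``Symplectic discrete-time energy-based control for nonlinear mechanical systems,'' arXiv:2104.14153, 2021.
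\bibitem{MB} M. Mattioni and P. Borja, ``Digital passivity-based control of underactuated mechanical systems,'' preprint, 2025.
\bibitem{TT} J. Tsinias and D. Theodosis, ``Sufficient Lie algebraic conditions for sampled-data feedback stabilizability of affine in the control nonlinear systems,'' arXiv:1407.8380, 2014.
\bibitem{BT} L. Bourdin and E. Tr\'elat, ``Robustness under control sampling of reachability in fixed time for nonlinear control systems,'' arXiv:2006.10983, 2020.
\bibitem{JQ} V. Jurdjevic and J. P. Quinn, ``Controllability and stability,'' \emph{J. Differential Equations}, vol. 28, pp. 381--389, 1978.
\bibitem{Goh} B. S. Goh, ``The second variation for the singular Bolza problem,'' \emph{SIAM J. Control}, vol. 4, pp. 309--325, 1966.
\bibitem{FP} L. Faubourg and J.-B. Pomet, ``Control Lyapunov functions for homogeneous `Jurdjevic--Quinn' systems,'' \emph{ESAIM Control Optim. Calc. Var.}, vol. 5, pp. 293--311, 2000.
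\bibitem{MM} F. Mazenc and M. Malisoff, ``Further constructions of control-Lyapunov functions and stabilizing feedbacks for systems satisfying the Jurdjevic--Quinn conditions,'' \emph{IEEE Trans. Autom. Control}, vol. 51, no. 2, pp. 360--365, 2006.
\bibitem{BM} K. Beauchard and F. Marbach, ``Quadratic obstructions to small-time local controllability for scalar-input systems,'' \emph{J. Differential Equations}, vol. 264, pp. 3704--3774, 2018.
\end{thebibliography}

\end{document}
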